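# WHICH MMA LOSSES ARE CONTINUOUS? A CLASSIFICATION BY LINE INTEGRALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Multi-parameter Module Approximation (MMA) slices a bifiltration along diagonal lines and links the bars of neighbouring lines into summands. Recent work trains generative models with losses that give each summand a score, such as its area, and then add up the scores or single out the largest. The linking is known to be unstable, but some losses are unaffected by this. We ask which ones.

For the vineyard matching, we prove that a loss is continuous in the filtration exactly when it is unchanged by exchanging the tails of two summands that share a bar. We then solve this functional equation. On a finite set of lines, the continuous sums of scores are exactly the sums of functions of single bars, so they make no use of the matching. When all lines are used, new solutions appear: the line integrals of 1-forms along the summands, and their limits. This classification is quantitative: the largest jump per summand equals the distance from the score to the line integrals, up to a factor of 2. Finally, the largest score is continuous exactly when the score is a supremum over single bars.

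## 1 INTRODUCTION

Persistent homology (PH) summarises a filtered complex by a barcode. With one parameter, the barcode is a Lipschitz and piecewise affine function of the filtration, which is why losses built from it can be minimised by subgradient descent (Carrière et al., 2021). With two parameters there is no barcode, and MMA (Loiseaux et al., 2025) offers a substitute. It computes barcodes along parallel lines and matches their bars from one line to the next. Each chain of matched bars is read as the lifetime of one feature, and is called a *summand*.

Anonymous (2026) uses these summands to constrain the local topology of the masks generated by a conditional VAE, called Topo-CVAE. Its loss rewards the summand of largest area and penalises the others. That paper proves that such losses are locally Lipschitz at filtrations without ties, and that stochastic subgradient descent converges when the filtration stays in one *block*, where the order of the cells on each line is fixed.

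**The question.** Training crosses many blocks, and the matching can change abruptly along the way. Whether this matters depends on the loss: the total length of all bars, for instance, does not depend on the matching. We therefore keep the descriptor fixed and vary the loss. **Which scores on summands give a loss that is continuous at every bifiltration?**

**Contributions.** We answer this question in three steps.

1. **The jumps of MMA.** Any two ways of linking the same barcodes occur, up to an arbitrarily small error, as two limits of MMA at a single filtration (Theorem 3). This gives a necessary and sufficient condition for continuity. Under that condition, Lipschitz bounds and convergence guarantees hold without genericity assumptions (Theorem 4).
2. **Sums of scores.** On finitely many lines, the continuous ones are sums of single-parameter losses (Theorem 5). On all lines, they are the limits of line integrals of 1-forms, and a score with small jumps is close to a line integral, with an absolute constant. This is our main result, Theorem 6.
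3. **The dominant summand.** We classify the scores whose maximum is continuous (Theorem 8). A loss that rewards one summand and penalises the rest can be continuous only if its score locally depends on a single line (Corollary 9).

**Related work.** The instability itself is known. Cerri et al. (2013) found monodromy in two-parameter persistence, Hickok (2022, App. A.1) gave close filtrations with distant vines, and Loiseaux et al. (2025, §4.1) discuss the instability of MMA. Giunti & Munch (2026) describe the ambiguous points as the non-Hausdorff points of a space of persistence pairs. Chambers et al. (2026) identify the singularity that generates monodromy locally in a planar setting. These works locate the ambiguity, while we classify the functions that are insensitive to it.

On the positive side, the results we know of are sufficient conditions. Loiseaux et al. (2023) pool scores of summands by sums and maxima, and prove stability with respect to distances between the decompositions. Scoccola et al. (2024) prove convergence guarantees for descriptors such as signed measures, which need no matching. Arulandu et al. (2025) show that the total weighted length of a vineyard does not depend on how it is split into vines. A classification in a similar spirit to ours is that of additive amplitudes as integrals of the Hilbert function (Giunti et al., 2021), under the different axiom of additivity on short exact sequences.

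Theorem 6 has two classical relatives. Smooth, reparametrisation-invariant path functionals that are additive under concatenation are integrals of 1-forms (Freed, 1995, Prop. B.1), and De Pauw et al. (2009) represent charges on normal currents by continuous forms. Our scores need not be smooth or exactly additive, and they are not defined on subpaths. Our proof borrows the smoothing step of the superposition principle (Ambrosio et al., 2008, Thm. 8.2.1) and the device of making a process Markov at finitely many times (see Boubel & Juillet, 2022).

## 2 BACKGROUND

We fix a field and a homological degree $q\ge0$. All norms are supremum norms. For a finite simplicial or cubical complex $\mathcal K$, let $\mathrm{Fil}(\mathcal K)$ be the convex set of monotone maps $f:\mathcal K\to\mathbb R^2$. A *two-channel image* is a bifiltration of a rectangular pixel grid, obtained from arbitrary pixel values in $\mathbb R^2$ by taking coordinatewise maxima on edges and squares.

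**Diagonal barcodes.** On the line $\{(t+c,\,t-c):t\in\mathbb R\}$, a bifiltration induces the filtration
$$f^c(\sigma)=\max\{f(\sigma)_1-c,\ f(\sigma)_2+c\}.$$
We fix lines $L=\{c_1<\dots<c_N\}$ with $N\ge2$, and set $J=[c_1,c_N]$ and $H=\{(b,d):b\le d\}$.

Choose a total order of the cells compatible with $f^c$ and with the face relation. Let $\mathrm{Dgm}_c(f)$ be the multiset of points $(f^c(\sigma),f^c(\tau))\in H$ given by its persistence pairs in degree $q$, including those of length zero. It does not depend on the order (Giunti & Munch, 2026, Lemma 2.14), and its size is the rank of $\partial_{q+1}$. It is continuous in $(f,c)$, because each of the finitely many orders is compatible on a closed set.

We leave infinite bars aside. On a pixel grid there is only one, in degree 0, and its birth $\min_\sigma f^c(\sigma)$ is 1-Lipschitz in $f$.

**Vines.** A *staircase* is a continuous function on $J$ with finitely many affine pieces, all of slope $\pm1$. A *vine* is a pair $\gamma=(b,d)$ of staircases with $b\le d$. It is *empty* if $b\equiv d$. It represents the summand
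$$\{(t+c,\,t-c):c\in J,\ b(c)\le t<d(c)\}.$$
For a finite family $\Gamma=(\gamma_1,\dots,\gamma_m)$ of vines, $\Gamma(c)$ is the multiset of their values at $c$. We write $\Gamma\sim\Gamma'$ if $\Gamma(c)=\Gamma'(c)$ for all $c\in J$. A *decomposition* of $f$ is a family with $\Gamma(c)=\mathrm{Dgm}_c(f)$ for all $c\in J$. One always exists (Lemma 11).

**MMA with the vineyard matching.** We fix any rule $V$ that selects a decomposition $V(f)$ of each bifiltration. The vineyard algorithm (Cohen-Steiner et al., 2006) is such a rule when transpositions are performed in the order in which they occur as $c$ increases, with ties broken arbitrarily. The values of $V(f)$ on $L$ give the corners of the summands of $\mathrm{MMA}_L(f)$. Under Assumption 9 of Anonymous (2026), at most one transposition separates consecutive lines, and this is the descriptor studied there.

**Losses and scores.** A *loss* is a real function $F$ of finite families of vines that is symmetric, unchanged by deleting empty vines, and continuous on families of each size. A *score* is a continuous function $\varphi$ of one vine that vanishes on empty vines. It defines the losses
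$$\Sigma_\varphi(\Gamma)=\sum_i\varphi(\gamma_i)\qquad\text{and, if }\varphi\ge0,\qquad \mathrm{Max}_\varphi(\Gamma)=\max_i\varphi(\gamma_i),$$
with $\max\emptyset=0$. A loss is *jump-free* if $F\circ V$ is continuous on $\mathrm{Fil}(\mathcal K)$ for every $\mathcal K$. It is *definable*, in a fixed o-minimal structure, if it is a definable function of the breakpoints and values whenever the numbers of vines and of pieces are bounded.

A score is *sampled* if it depends only on the bars $z_k=\gamma(c_k)$. These range over the convex polyhedron
$$P=\{z\in H^N:\ \|z_{k+1}-z_k\|\le c_{k+1}-c_k\text{ for all }k\}.$$
Indeed, each coordinate of $z\in P$ can be interpolated on $[c_k,c_{k+1}]$ by
$$x(c)=\max\{x_k-(c-c_k),\ x_{k+1}-(c_{k+1}-c)\},\tag{1}$$
which is continuous and monotone in the data. So a sampled score is a continuous function on $P$.

## 3 A CLASSIFICATION OF JUMP-FREE LOSSES

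Section 3.1 reduces continuity to a functional equation, which Sections 3.2–3.4 solve. The proofs are in Appendix A.

### 3.1 RECONNECTIONS

**Definition 1.** Suppose that $\gamma_1(a)=\gamma_2(a)$ at an interior point $a$ of $J$. Let $\gamma_1*\gamma_2$ be the vine that follows $\gamma_1$ up to $a$ and $\gamma_2$ afterwards. A **reconnection** replaces $\gamma_1,\gamma_2$ in a family by $\gamma_1*\gamma_2,\ \gamma_2*\gamma_1$.

**Lemma 2.** *We have $\Gamma\sim\Gamma'$ if and only if, up to order, $\Gamma'$ is obtained from $\Gamma$ by finitely many reconnections.*

Reconnections account for every jump of MMA, and every combination of them occurs.

**Theorem 3.**

1. *If $f_n\to f$ in $\mathrm{Fil}(\mathcal K)$, then every subsequence of $V(f_n)$ has a further subsequence converging to a decomposition of $f$.*
2. *Let $\Gamma\sim\Gamma'$ and $\varepsilon_0>0$. There are a complex $\mathcal K$ and bifiltrations $f_t\in\mathrm{Fil}(\mathcal K)$, with $f_t\to f_0$ as $t\to0$, such that the nonempty vines of $V(f_t)$ converge to a family within $\varepsilon_0$ of $\Gamma$ as $t\downarrow0$, and to a family within $\varepsilon_0$ of $\Gamma'$ as $t\uparrow0$. If $q=0$ and the two families differ by one reconnection, the $f_t$ can be taken to be two-channel images.*

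**Theorem 4.** *For a loss $F$, the following are equivalent:*

- *(a) $F$ is jump-free;*
- *(b) $F$ is invariant under reconnections;*
- *(c) $F(\Gamma)$ depends only on the bars of positive length in the multisets $\Gamma(c)$, $c\in J$.*

*For $q=0$, they are also equivalent to the continuity of $F\circ V$ on two-channel images of every size.*

*Suppose that they hold. If $F$ is $\Lambda$-Lipschitz on families of size $\operatorname{rank}\partial_{q+1}$ and norm at most $M+\max_{c\in J}|c|$, then $F\circ V$ is $\Lambda$-Lipschitz on $\{f\in\mathrm{Fil}(\mathcal K):\|f\|\le M\}$. If $F$ is definable, so is $F\circ V$.*

In particular, being jump-free depends neither on $V$ nor on $q$. By (c), every jump-free loss is a function of the rank invariant.

Let $F$ be jump-free, definable and Lipschitz on bounded sets, and let $\Phi:\mathbb R^p\to\mathrm{Fil}(\mathcal K)$ be definable and locally Lipschitz. Then $F\circ V\circ\Phi$ is definable and locally Lipschitz everywhere, so Corollary 5.9 of Davis et al. (2020) applies. That result assumes nonnegative steps that are square-summable but not summable, almost surely bounded iterates, and martingale-difference noise with locally bounded conditional variance. It states that, almost surely, the values of stochastic subgradient descent converge and all its limit points are Clarke critical. Ties are allowed here. This matters for images, where every edge ties with one of its endpoints on every line.

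### 3.2 SUMS ON FINITELY MANY LINES

**Theorem 5.** *Let $\varphi$ be a sampled score. Then $\Sigma_\varphi$ is jump-free if and only if*
$$\varphi(z)=\sum_{k=1}^N\psi_k(z_k)$$
*for continuous functions $\psi_k:H\to\mathbb R$ that vanish on the diagonal.*

In that case $\Sigma_\varphi(V(f))=\sum_k\sum_{z\in\mathrm{Dgm}_{c_k}(f)}\psi_k(z)$. The loss is a sum of single-parameter PH losses, and it can be computed without forming any summand.

### 3.3 SUMS ON ALL LINES

One might expect the solutions on all lines to be the limits of those of Theorem 5. In fact there are more. View a vine as the curve $c\mapsto(c,b(c),d(c))$ in $\mathbb R^3$. For a 1-form $\omega$ with coefficients $\omega_0,\omega_1,\omega_2$, put
$$\int_\gamma\omega=\int_J\big[\omega_0(c,\gamma(c))+\omega_1(c,\gamma(c))\,b'(c)+\omega_2(c,\gamma(c))\,d'(c)\big]\,\mathrm dc .$$
We attach two numbers in $[0,\infty]$ to a score:
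$$\operatorname{jump}(\varphi)=\sup_{m\ge1}\ \sup_{\substack{\Gamma\sim\Gamma'\\|\Gamma|=m}}\frac{|\Sigma_\varphi(\Gamma)-\Sigma_\varphi(\Gamma')|}{m},\qquad \operatorname{dist}(\varphi)=\sup_{M}\ \inf_\omega\ \sup_{\|\gamma\|\le M}\Big|\varphi(\gamma)-\int_\gamma\omega\Big|,$$
where $\omega$ ranges over the 1-forms with polynomial coefficients.

By Theorem 3, every jump of $\Sigma_\varphi\circ V$ is one of the differences in the first supremum. Conversely, each such difference is, up to an arbitrarily small error, a jump between descriptors with $m$ nonempty summands.

**Theorem 6.** *Let $\varphi$ be a score that is uniformly continuous on bounded sets. Then*
$$\operatorname{dist}(\varphi)\ \le\ \operatorname{jump}(\varphi)\ \le\ 2\operatorname{dist}(\varphi).$$
*In particular, $\Sigma_\varphi$ is jump-free if and only if, on every bounded set, $\varphi$ is a uniform limit of line integrals of polynomial 1-forms.*

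Every sampled score satisfies the hypothesis. The constants do not depend on $J$, on the number of lines, or on the modulus of continuity of $\varphi$. The simplest new solution is the following one, which is a multiple of the Lévy area of the path $(b,d)$ up to boundary terms.

**Proposition 7.** *The score*
$$\lambda(\gamma)=\frac12\int_J(d-b)(b'+d')\,\mathrm dc$$
*gives a loss $\Sigma_\lambda$ that is jump-free, definable and Lipschitz on bounded sets. On vines of norm at most 5, its uniform distance to any score of Theorem 5, for any finite set of lines in $J$, is at least $|J|/4$.*

The score $\lambda$ counts a bar positively when both its ends lie on horizontal edges of the summand, and negatively when both lie on vertical edges. It thus measures along which of the two parameters a feature is elongated.

### 3.4 THE DOMINANT SUMMAND

**Theorem 8.** *Let $\varphi\ge0$ be a score. Then $\mathrm{Max}_\varphi$ is jump-free if and only if there is a function $\psi$ on $J\times H$ such that*
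$$\varphi(\gamma)=\sup_{c\in J}\psi(c,\gamma(c))\quad\text{for every vine }\gamma.$$

The length of the longest bar of a vine is an example.

**Corollary 9.** *Let $\varphi\ge0$ be a score and $w,\alpha>0$. The loss $\alpha\Sigma_\varphi-(w+\alpha)\mathrm{Max}_\varphi$ is jump-free if and only if both $\Sigma_\varphi$ and $\mathrm{Max}_\varphi$ are. If this holds and $\varphi$ is sampled, then every interior point of $P$ has a neighbourhood on which $\varphi$ depends on at most one of $z_1,\dots,z_N$.*

## 4 THE TOPO-CVAE LOSSES

Anonymous (2026) scores a summand of $\mathrm{MMA}_L$ by the area, within $[0,1]^2$, of the union of the rectangles spanned by its birth and death corners. Equation (6) of that paper sums these areas in degree 0. Its Equation (5) first multiplies each area by a weight, which is a nonincreasing function of the smallest first coordinate of a birth corner and equals 1 up to 0.8. In degree 0, and in degree 1 for hollow objects, it then has the form of Corollary 9. The degree-1 coefficients are $w=15$ and $\alpha=5$.

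**Proposition 10.**

1. *Suppose that a point of $(0,0.8)^2$ lies strictly between two consecutive lines of $L$. Then both degree-0 losses are discontinuous on two-channel images.*
2. *Suppose that $J\supseteq[-\frac12,\frac12]$ and that $L$ has spacing at most $\delta$. Consider the $3\times5$ image with value $(0,0)$ on its top and bottom rows, and with middle row*
$$(0,\tfrac12),\quad(1,\tfrac34),\quad(\tfrac12+t,0),\quad(\tfrac34,1),\quad(0,0).$$
*Its degree-1 loss for a hollow object jumps by $5+O(\delta)$ at $t=0$.*

The second item is a pixel version of the known monodromy examples. It does not contradict the theorems of Anonymous (2026), whose hypotheses exclude it. Corollary 9 shows that the problem cannot be removed by replacing the area with another sampled score that locally combines several lines.

Theorem 4 does allow one to reward the longest bar *on each line*, penalise the other bars, and then sum over the lines. That loss is globally Lipschitz and definable, but it no longer asks the rewarded bars to form one summand.

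## 5 CONCLUSIONS

We classified the sums and maxima of scores that are continuous under the vineyard matching. On finitely many lines, a continuous sum ignores the matching. On all lines, it can also use the direction in which the bars move, and line integrals of 1-forms describe every way of doing so.

The results concern two parameters, finite bars, and matchings that follow the bars continuously between lines. An implementation that performs several transpositions in another order may give a different matching. We also ask for continuity at all filtrations, so we make no claim about how often a particular network, with a fixed radial second channel, meets a jump. We do not know whether the factor 2 in Theorem 6 can be reduced.

## A PROOFS

### A.1 PROOFS OF SECTION 3.1

**Lemma 11.** *Let $f,g\in\mathrm{Fil}(\mathcal K)$ and $f_s=(1-s)f+sg$. Then $[0,1]$ is a finite union of closed intervals, on each of which there are decompositions $\Gamma_s$ of $f_s$ with $\|\Gamma_s-\Gamma_{s'}\|\le|s-s'|\,\|f-g\|$.*

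*Proof.* The functions $f_s(\sigma)_1-c$ and $f_s(\sigma)_2+c$ are affine in $(s,c)$. Draw every line on which two distinct such functions agree, together with the lines $c=c_1$ and $c=c_N$. Cut $[0,1]$ at the $s$-coordinates of all crossings.

Over each resulting interval $I$, the rectangle $I\times J$ is a stack of trapezoids. On each closed trapezoid, one total order is compatible with all the $f_s^c$, and its persistence pairs give affine maps $(s,c)\mapsto(f_s^c(\sigma),f_s^c(\tau))$.

On the common edge of two consecutive trapezoids, the two multisets of maps have the same values at every point. They therefore agree as multisets of affine maps on that edge, as one sees at a point where distinct maps take distinct values. Glue them accordingly. This gives a decomposition $\Gamma_s$ for every $s\in I$. For fixed $c$, each of its coordinates is continuous in $s$ and piecewise of the form $f_s^c(\sigma)$, hence $\|f-g\|$-Lipschitz. ∎

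*Proof of Lemma 2.* Reconnections preserve $\Gamma(c)$. Conversely, let $\Gamma\sim\Gamma'$. Cut $J$ into finitely many intervals, in whose interiors any two vines of $\Gamma\cup\Gamma'$ either coincide or never meet. On each interval, $\gamma_i'=\gamma_{\pi(i)}$ for some permutation $\pi$. At a cut point, $\pi$ changes by a permutation of vines that have equal values there, hence by a product of transpositions of such vines.

We obtain *switches* at interior times $a_1\le\dots\le a_r$, each involving a pair $\{i,j\}$ with $\gamma_i=\gamma_j$ at that time. The vines of $\Gamma'$ are found by following those of $\Gamma$ and changing between $i$ and $j$ at each switch in turn. Performed from left to right, the switches are reconnections. ∎

*Proof of Theorem 3.* (1) The families $V(f_n)$ have a fixed size, and their vines are uniformly bounded and 1-Lipschitz. By Arzelà–Ascoli and the continuity of $\mathrm{Dgm}$, a subsequence converges to continuous paths with values $\mathrm{Dgm}_c(f)$. At each $c$, a coordinate of such a path equals one of the finitely many staircases $c\mapsto f^c(\sigma)$. Being continuous, it is a staircase.

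(2) Take switches from $\Gamma$ to $\Gamma'$ as in the previous proof.

*Step 1: a normal form.* For small $\varepsilon>0$, we modify $\Gamma$ so that:

- $b_i<d_i$ everywhere;
- the *windows* $[a_s-\varepsilon,a_s+\varepsilon]$ are disjoint;
- in the window of a switch $\{i,j\}$, with $u=c-a_s$, there are constants $b^*,d^*$ such that
$$b_i=b^*+u,\qquad b_j=b^*-u,\qquad d_i=d_j=d^*-|u|.\tag{2}$$

To do so, shrink the graphs of all vines by the homothety of centre $(c_1,0,0)$ and ratio $1-4r\varepsilon/|J|$. At each switch in turn, insert an interval of length $4\varepsilon$. On it, let every coordinate follow a staircase that stays within $\varepsilon$ of its initial value and returns to it. For the two vines of the switch, choose these staircases so that (2) holds on the middle half. Finally, add $3\varepsilon$ to all deaths.

As $\varepsilon\to0$, the modified family tends to $\Gamma$, and the family obtained from it by the switches tends to $\Gamma'$. Fix $\varepsilon$ so that both are within $\varepsilon_0$ of their limits, and call them $\Gamma$ and $\Gamma'$ from now on.

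*Step 2: a graph with weights depending on $c$.* Let $G$ have vertices $o,1,\dots,m$, with $o$ older than all the others. Give the vertex $i$ the weight $b_i$, and join it to $o$ by an edge of weight $d_i$. For each pair $\{i,j\}$ whose set $A_{ij}$ of switching times is nonempty, add an edge $ij$ of weight
$$e_{ij}(c)=\max\{d_i(c),d_j(c)\}+2\min\Big\{\varepsilon,\ \min_{a\in A_{ij}}|c-a|\Big\}.$$
This is a staircase, equal to $d^*+|u|$ in the windows of the pair.

For small $t\neq0$ with $|t|<\varepsilon$, add $t$ to every $e_{ij}$. Then add to each weight its own constant of absolute value less than $|t|/8$. Call the results $B_i,D_i,E_{ij}$. For small $t$, every edge remains strictly above its endpoints.

Choose the constants pairwise distinct, and such that at no $c$ do two of the vertices $1,\dots,m$ tie while two edges also tie. Almost every choice works, because the two differences of weights involved trace a piecewise affine curve in $\mathbb R^2$, which has measure zero. At every $c$, the $m$ finite degree-0 bars of $G$ are then distinct and of positive length.

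An edge with $E_{ij}>\max\{D_i,D_j\}$ closes a cycle through $o$ and does not affect $H_0$. For $t>0$ this holds everywhere. The bars are then $(B_i,D_i)$, and they converge to $\Gamma$ as $t\downarrow0$.

For $t<0$ the inequality still holds outside the windows of $\{i,j\}$. In such a window, $D_i-D_j$ is a nonzero constant. Name the two vertices $1,2$ so that $D_1<D_2$, and write $E=E_{12}$. By (2), we have $E\le D_1$ exactly when $|u|\le u_0$, for some $u_0\in(3|t|/8,\,5|t|/8)$. By the elder rule, the two bars concerned are
$$\begin{cases}(B_1,D_1)\ \text{ and }\ (B_2,\min\{D_2,E\}), & u_0\le|u|\le\varepsilon,\\[2pt] (\min\{B_1,B_2\},D_1)\ \text{ and }\ (\max\{B_1,B_2\},E), & |u|\le u_0.\end{cases}$$
The difference $B_1-B_2$ equals $\pm2u$ plus a constant of absolute value less than $|t|/4$. It therefore has opposite signs at $u=\pm u_0$. Each path in the second row thus enters as the bar of one vertex and leaves as the bar of the other. So the bars perform all the switches, and they converge to $\Gamma'$ as $t\uparrow0$.

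*Step 3: a bifiltration.* Let $s_0<\dots<s_n$ consist of the endpoints of $J$ and all breakpoints of the weights. They do not depend on $t$. For a weight $h$, put
$$p_k(h)=(h(s_k)+s_k,\ h(s_k)-s_k).$$
On the line $c\in J$, this grade has the value $h(s_k)+|c-s_k|$. Since $h$ is 1-Lipschitz, this value is nonincreasing in $k$ while $s_k\le c$, and nondecreasing once $s_k\ge c$. Since $h$ has slope $\pm1$ on each piece, its minimum over $k$ is $h(c)$.

Let $\mathcal K$ be the graph with the following cells and grades $f_t$:

- a vertex $o$, with a fixed grade below all the others;
- vertices $(i,k)$, with grade $p_k(B_i)$;
- edges from $o$ to $(i,k)$, with grade $p_k(D_i)$;
- edges from $(i,k)$ to $(j,k)$ for each edge $ij$ of $G$, with grade $p_k(E_{ij})$;
- edges from $(i,k)$ to $(i,k+1)$, graded by the coordinatewise maximum of their endpoints.

Define $f_0$ in the same way from $b_i,d_i,e_{ij}$. Then $f_t\to f_0$.

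In a sublevel set of $f_t^c$, the vertices $(i,k)$ with a given $i$ span a path, which is nonempty exactly when $i$ is present in $G$. Some copy of an edge of $G$ is present exactly when that edge is. Projection to $G$ is therefore a bijection on components at all levels, and the two degree-0 barcodes agree.

The bars of positive length trace $m$ continuous paths that meet neither each other nor the diagonal. As $J$ is connected, the nonempty vines of *any* decomposition of $f_t$ are exactly these paths. This proves the claim for $q=0$.

For $q\ge1$, take the join of $\mathcal K$ with a triangulated $(q-1)$-sphere. Give the sphere the grade of $o$, and give the join of $\sigma\in\mathcal K$ with a simplex of the sphere the grade of $\sigma$. Each nonempty sublevel set is suspended $q$ times, which moves the finite degree-0 bars to degree $q$.

*Step 4: images.* With a single switch, $\mathcal K$ is obtained by joining $o$ to all vertices of a disjoint union of paths and one ladder. That union is outerplanar, so $\mathcal K$ is planar. Every planar graph is a minor of a rectangular grid graph (see Robertson & Seymour, 1986). Hence there are disjoint trees in a grid, one for each vertex of $\mathcal K$, and for each edge of $\mathcal K$ a grid edge joining the corresponding trees.

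Place one pixel on every vertex, edge and square of this grid. Give the pixels on the tree of a vertex $v$ the value $f_t(v)$, and the pixel representing an edge $e$ the value $f_t(e)$. Give all other pixels one fixed value above all these. Until the latter pixels enter, the sublevel sets have the same components as those of $\mathcal K$. From then on, both are connected. So the degree-0 bars of positive length are unchanged, and the conclusion of Step 3 applies. ∎

*Proof of Theorem 4.* Assume (a), and let $\Gamma'$ be a reconnection of $\Gamma$. By continuity at $f_0$, the loss takes the same value on the two limit families of Theorem 3(2). Letting $\varepsilon_0\to0$ gives (b). For $q=0$, this argument uses only images.

Assume (b). By Lemma 2, $F$ has the same value on all decompositions of a bifiltration, and Theorem 3(1) gives (a).

Clearly (c) implies (b). For the converse, let $\Gamma^0$ consist of the empty vines $(b_i,b_i)$ obtained from $\Gamma$. If $\Gamma$ and $\Gamma'$ have the same bars of positive length, then $\Gamma\cup(\Gamma')^0\sim\Gamma'\cup\Gamma^0$. Hence $F(\Gamma)=F(\Gamma')$.

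On each interval of Lemma 11, $F(V(f_s))=F(\Gamma_s)$ is $\Lambda\|f-g\|$-Lipschitz in $s$. Summing over the intervals gives the Lipschitz bound.

Finally, the number of pieces of a vine in a decomposition is bounded in terms of $\mathcal K$. The statement that given breakpoints and values form a decomposition of $f$ is a first-order formula over the ordered field $\mathbb R$. The graph of $F\circ V$ is thus a projection of a definable set. ∎

### A.2 PROOFS OF SECTION 3.2

*Proof of Theorem 5.* Sufficiency follows from Theorem 4. For necessity, let $z$ lie in the interior $P^\circ$ of $P$, and let $U=\prod_kU_k\subset P^\circ$ be a small open box around it.

Fix $k<N$. By (1), applied with one additional line, every point of $U$ is the sample of a vine that takes the value $(z_k+z_{k+1})/2$ at $(c_k+c_{k+1})/2$. Reconnecting two such vines gives
$$\varphi(x)+\varphi(y)=\varphi(x_{\le k},y_{>k})+\varphi(y_{\le k},x_{>k})\qquad(x,y\in U).\tag{3}$$
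Apply (3) to the points $(z_{<k},x_{\ge k})$ and $z$, and sum over $k<N$. This gives
$$\varphi(x)-\varphi(z)=\sum_{k=1}^N\big[\varphi(z_{<k},x_k,z_{>k})-\varphi(z)\big]\qquad(x\in U).\tag{4}$$

We now glue these local formulas. Let $g_k(z)$ be the germ at $z_k$, modulo constants, of the function $v\mapsto\varphi(z_{<k},v,z_{>k})$. By (4), for $x\in U$ the germ $g_k(x)$ is represented by this same function. Thus $g_k$ is locally constant on each slice $\{z\in P^\circ:z_k=v\}$. For $v\in H^\circ$ this slice is nonempty and convex, so $g_k(z)$ depends only on $z_k$.

These germs are locally represented by a single continuous function, and $H^\circ$ is simply connected. They therefore come from one continuous function $\psi_k$ on $H^\circ$. By (4), $\varphi-\sum_k\psi_k$ is locally constant on $P^\circ$, hence constant. We absorb this constant into $\psi_1$.

Let $v$ lie on the diagonal, and fix $z_j=v+(0,\eta)$ for $j\ne k$, with $\eta>0$ small. For $z_k\in H^\circ$ near $v$, the value $\psi_k(z_k)$ equals $\varphi(z)$ minus a constant. So $\psi_k$ extends continuously to $H$, and the formula holds on $P$ by density.

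Since $\varphi$ vanishes on empty vines, varying one diagonal point at a time shows that each $\psi_k$ is constant on the diagonal. These constants sum to zero, and we subtract them. ∎

### A.3 PROOFS OF SECTION 3.3

**Rounding.** Let $h$ divide $|J|$. Given a 1-Lipschitz path $\gamma:J\to H$, round each coordinate of $\gamma(c_1+jh)$ down to the lattice $jh+2h\mathbb Z$, and interpolate affinely. Rounding down is monotone, so consecutive rounded values differ by at most $h$. By parity they differ by exactly $h$. The result $Q_h\gamma$ is therefore a vine, and $\|Q_h\gamma-\gamma\|\le3h$.

Consequently, a score that is uniformly continuous on bounded sets extends, with the same property, to all 1-Lipschitz paths in $H$. Let $\mathcal X_M$ be the compact set of those paths of norm at most $M$. For $n\ge1$, put $\Delta=|J|/n$ and $t_k=c_1+k\Delta$.

**Lemma 12.** *Let $\varphi$ be as in Theorem 6. Let $Y,Y'$ be random elements of $\mathcal X_M$ whose restrictions to $[t_k,t_{k+1}]$ have the same law, for each $k$. Then $|\mathbb E\varphi(Y)-\mathbb E\varphi(Y')|\le\operatorname{jump}(\varphi)$.*

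*Proof.* Let $h$ divide $\Delta$. The laws of $Q_hY$ and $Q_hY'$ are probability vectors $p,p'$ on a finite set of vines. The restriction of $Q_h\gamma$ to $[t_k,t_{k+1}]$ depends only on that of $\gamma$, so $p$ and $p'$ induce the same law on each of these intervals.

The pairs of probability vectors with this property form a polytope defined over $\mathbb Q$. Multiplying one of its vertices by a common denominator $m$ gives two families $\Gamma\sim\Gamma'$ of size $m$. Hence
$$\Big|\sum_\gamma(p_\gamma-p'_\gamma)\,\varphi(\gamma)\Big|\le\operatorname{jump}(\varphi)$$
at every vertex, and so on the whole polytope. Let $h\to0$. ∎

*Proof of Theorem 6.* The sum $\sum_i\int_{\gamma_i}\omega$ is invariant under reconnections. With Lemma 2, this gives $\operatorname{jump}(\varphi)\le2\operatorname{dist}(\varphi)$. We prove the other inequality for each fixed $M$. The last assertion then follows from Theorem 4.

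*Step 1: duality.* Line integrals of continuous forms are continuous on $\mathcal X_M$, because uniform convergence of 1-Lipschitz paths implies weak-* convergence of their derivatives. Those of polynomial forms make up a subspace $W\subset C(\mathcal X_M)$, which contains the constants.

If $\varphi$ has positive distance to $W$, the Hahn–Banach and Riesz theorems express this distance as $\int\varphi\,\mathrm d\mu$, where $\mu$ has total variation 1 and annihilates $W$. Its total mass is zero, so $\mu=(\mu_+-\mu_-)/2$ for probability measures $\mu_\pm$. It remains to show that
$$\Big|\int\varphi\,\mathrm d\mu_+-\int\varphi\,\mathrm d\mu_-\Big|\le2\operatorname{jump}(\varphi).\tag{5}$$
By the Weierstrass theorem, $\int_\gamma\omega$ has the same mean under $\mu_+$ and $\mu_-$ for every continuous form $\omega$.

*Step 2: smoothing.* Fix $\eta>0$ and let $\kappa(z)=(2\eta)^{-2}e^{-(|z_1|+|z_2|)/\eta}$. This is a probability density on $\mathbb R^2$, and $\log\kappa$ is $(2/\eta)$-Lipschitz. Put $Y^\pm=\gamma+\xi$, where $\gamma$ has law $\mu_\pm$ and $\xi$ is an independent constant shift with density $\kappa$.

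Let $R$ be the 1-Lipschitz map of $\mathbb R^2$ that clamps both coordinates to $[-M,M]$ and then replaces $(b,d)$ by $(b,\max\{b,d\})$. The function $\tilde\varphi(\gamma)=\varphi(R\circ\gamma)$ is bounded and uniformly continuous on all 1-Lipschitz paths in $\mathbb R^2$. It equals $\varphi$ on $\mathcal X_M$, so
$$\mathbb E\tilde\varphi(Y^\pm)\to\int\varphi\,\mathrm d\mu_\pm\qquad\text{as }\eta\to0.$$

For fixed $z$, test $\mu_\pm$ against the forms whose only nonzero coefficient is $\chi(c)\,\kappa(z-(b,d))$, with $\chi$ continuous. Letting $\chi$ approximate a Dirac mass or an indicator function shows that neither
$$\rho_k(z)=\int\kappa(z-\gamma(t_k))\,\mathrm d\mu_\pm(\gamma)\qquad\text{nor}\qquad j_k(z)=\int\!\!\int_{t_k}^{t_{k+1}}\kappa(z-\gamma(c))\,\gamma'(c)\,\mathrm dc\,\mathrm d\mu_\pm(\gamma)$$
depends on the sign. Note that $\rho_k>0$ is the density of $Y^\pm(t_k)$.

*Step 3: resampling.* We build random 1-Lipschitz paths $X^\pm$ with a common starting point of density $\rho_0$. Suppose that $X^\pm$ has been built up to $t_k$ and has the value $z$ there. Draw a fresh path $\gamma$ from the probability measure
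$$\frac{\kappa(z-\gamma(t_k))}{\rho_k(z)}\,\mathrm d\mu_\pm(\gamma),\tag{6}$$
and set $X^\pm(c)=z+\gamma(c)-\gamma(t_k)$ on $[t_k,t_{k+1}]$.

The measure (6) is the conditional law of $\gamma$ given $Y^\pm(t_k)=z$. By induction, $X^\pm$ and $Y^\pm$ have the same law on each $[t_k,t_{k+1}]$. Lemma 12, applied to $R\circ X^\pm$ and $R\circ Y^\pm$, gives
$$|\mathbb E\tilde\varphi(X^\pm)-\mathbb E\tilde\varphi(Y^\pm)|\le\operatorname{jump}(\varphi).\tag{7}$$

*Step 4: the two resampled paths are close.* Let $v_k^\pm(z)$ be the mean of $\gamma(t_{k+1})-\gamma(t_k)$ under (6). This increment has norm at most $\Delta$, and the logarithm of the density in (6) is $(4/\eta)$-Lipschitz in $z$. Hence $v_k^\pm$ is $(4\Delta/\eta)$-Lipschitz.

For $c\in[t_k,t_{k+1}]$, the ratio $\kappa(z-\gamma(c))/\kappa(z-\gamma(t_k))$ is within $\theta=e^{2\Delta/\eta}-1$ of 1. Therefore $\|v_k^\pm-j_k/\rho_k\|\le\theta\Delta$, and so $\|v_k^+-v_k^-\|\le2\theta\Delta$.

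Write
$$X^\pm(t_k)=X^\pm(t_0)+\sum_{i<k}v_i^\pm(X^\pm(t_i))+S_k^\pm .$$
Each coordinate of $S^\pm$ is a martingale whose increments have variance at most $\Delta^2$. Doob's inequality gives $\mathbb E\max_k\|S_k^\pm\|^2\le8|J|\Delta$. The discrete Gronwall inequality gives
$$\max_k\|X^+(t_k)-X^-(t_k)\|\le e^{4|J|/\eta}\Big(2\theta|J|+\max_k\|S_k^+\|+\max_k\|S_k^-\|\Big).$$
Both paths are 1-Lipschitz. So, for fixed $\eta$, we have $\|X^+-X^-\|\to0$ in probability as $n\to\infty$, and hence $\mathbb E\tilde\varphi(X^+)-\mathbb E\tilde\varphi(X^-)\to0$.

By (7), $|\mathbb E\tilde\varphi(Y^+)-\mathbb E\tilde\varphi(Y^-)|\le2\operatorname{jump}(\varphi)$. Letting $\eta\to0$ proves (5). ∎

*Proof of Proposition 7.* The function $\lambda$ is a line integral, vanishes on empty vines, and is a polynomial in the values at the breakpoints. Up to polynomial boundary terms, it equals $\int_J d\,b'$. For two vines,
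$$\int_J(d\,b'-\tilde d\,\tilde b')=\int_J(d-\tilde d)\,b'+\big[\tilde d\,(b-\tilde b)\big]_{c_1}^{c_N}-\int_J\tilde d'\,(b-\tilde b),$$
so $\lambda$ is Lipschitz on bounded sets. Theorem 4 shows that $\Sigma_\lambda$ is jump-free.

Let $\vartheta$ be uniform on $[0,2\pi]$, and consider the random paths
$$c\mapsto(\cos(\vartheta+c),\,3+\sin(\vartheta+c))\qquad\text{and}\qquad c\mapsto(\cos\vartheta,\,3+\sin\vartheta)$$
in $\mathcal X_4$. They have the same law at each $c$, so every score of Theorem 5 has the same mean on both. The means of $\lambda$ are $-|J|/2$ and $0$. The uniform distance on $\mathcal X_4$ is therefore at least $|J|/4$, and rounding transfers this bound to vines of norm at most 5. ∎

### A.4 PROOFS OF SECTION 3.4

*Proof of Theorem 8.* If $\varphi$ has the stated form, then $\mathrm{Max}_\varphi(\Gamma)$ depends only on the multisets $\Gamma(c)$, and Theorem 4 applies.

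Conversely, suppose that $\mathrm{Max}_\varphi$ is jump-free, and define
$$\psi(c,z)=\inf\{\varphi(\beta):\beta\text{ a vine with }\beta(c)=z\}.$$
Then $\varphi(\gamma)\ge\sup_c\psi(c,\gamma(c))$. Let $T$ exceed this supremum. We show that $\varphi(\gamma)<T$.

For each $a\in J$, choose a vine $\beta$ with $\beta(a)=\gamma(a)$ and $\varphi(\beta)<T$. Replace $\beta$ by $\gamma$ on $J\cap[a-\varepsilon,a+\varepsilon]$, translate the remaining parts of $\beta$ to restore continuity, and replace $d$ by $\max\{b,d\}$. The new vine is within $2\varepsilon$ of $\beta$. For small $\varepsilon$, it has score less than $T$ and agrees with $\gamma$ near $a$.

By compactness, there are a subdivision $a_0<\dots<a_r$ of $J$ and vines $\beta_1,\dots,\beta_r$ of score less than $T$, with $\beta_i=\gamma$ on $[a_{i-1},a_i]$. By Theorem 4, reconnecting two vines of score less than $T$ gives two such vines. Reconnecting successively at $a_1,\dots,a_{r-1}$ produces $\gamma$. ∎

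*Proof of Corollary 9.* Sufficiency is clear. For necessity, consider a reconnection of two vines. Add to both pairs a copy of whichever of the four vines has the largest score. The maxima of the two triples agree, so their sums agree by Theorem 4. The sums of the original pairs therefore agree, and then so do their maxima. Hence $\Sigma_\varphi$ and $\mathrm{Max}_\varphi$ are invariant under reconnections.

If $\varphi$ is sampled, then $\varphi=\sum_k\psi_k$ by Theorem 5. Take a box $U$ as in the proof of that theorem, and suppose that $\psi_k$ and $\psi_l$, with $k<l$, are nonconstant on $U_k$ and $U_l$. Choose $x,y\in U$ that differ only in these two entries, with $\psi_k(x_k)>\psi_k(y_k)$ and $\psi_l(x_l)>\psi_l(y_l)$. The reconnection used in (3) gives two vines of score strictly less than $\varphi(x)$. This contradicts the invariance of the maximum. ∎

### A.5 PROOFS OF SECTION 4

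*Proof of Proposition 10.* (1) On every line, the infinite bar is born no later than any other bar. Its summand thus has the largest area and the largest weight, and its contribution is continuous. The rest of each loss is a positive multiple of a sum of sampled scores. By Theorems 4 and 5, it suffices to show that these scores are not of the form $\sum_k\psi_k$.

Write $(x_j,y_j)=(b_j+c_j,\,b_j-c_j)$ for the birth corners. Let $p\in(0,0.8)^2$ lie strictly between the lines $c_k$ and $c_{k+1}$. Choose $z\in P^\circ$ with $(x_{k+1},y_k)=p$ and with all death corners strictly above $(1,1)$. Near $z$, the weight is 1 and the area is
$$\sum_{j=1}^N(\bar x_{j+1}-\bar x_j)(1-\bar y_j),$$
where a bar denotes clamping to $[0,1]$ and $\bar x_{N+1}=1$. After expansion, the only term that involves both $b_k$ and $b_{k+1}$ is $-x_{k+1}y_k$. Its mixed derivative is $-1$, so the area is not of the required form.

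(2) Let $|t|<\frac14$, and write $u,A,v,B$ for the values of the first four pixels of the middle row on the line $c$. Then $\max\{u,v\}<\min\{A,B\}$. The difference $u-v$ has the sign of $c-t/2$, and $B-A$ has the sign of $c$.

Once the pixels of value $(0,0)$ are present, the holes are the maximal runs of absent pixels in the middle row that do not contain the first pixel. So the bars of positive length are
$$(u,A),\ (v,B)\quad\text{if }v\le u,\qquad\qquad(u,\max\{A,B\}),\ (v,\min\{A,B\})\quad\text{if }u\le v.$$
For $t\ne0$, the two bars never coincide, so they determine the nonempty vines.

For $t<0$, the vines are $(u,A)$ and $(v,B)$. As $t\uparrow0$, their areas in $[0,1]^2$ both tend to $\frac12$.

For $t>0$, the vines are $(\min\{u,v\},\max\{A,B\})$ and $(\max\{u,v\},\min\{A,B\})$. As $t\downarrow0$, their areas tend to $\frac34$ and $\frac14$.

All weights equal 1, and keeping only the corners on $L$ changes each area by $O(\delta)$. The loss therefore jumps by $(w+\alpha)/4+O(\delta)=5+O(\delta)$. ∎
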